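# The Spectral Edge and the Order of the Transition in Orthogonally Invariant Ising Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the eigenvalue density of an orthogonally invariant coupling matrix without outliers controls replica symmetry breaking for Ising spins in zero field. The order parameter is a Parisi measure, that is, a minimizer of the exact variational formula for the free energy. Let $n(s)$ be the fraction of eigenvalues within distance $s$ of the upper edge. We prove that the edge forces a discontinuous transition if and only if $n(s)/s^{4/3}$ is unbounded. For a density vanishing with exponent $\gamma$ the threshold is $\gamma=1/3$, and not the predicted $\gamma=0$. Such an edge also forces a gap above zero overlap at every temperature. Every other edge is compatible with both orders. If the transition is continuous, the phase just below it has full replica symmetry breaking for $1/3<\gamma<1$, with exponent $(3\gamma-1)/(1-\gamma)$, and is replica symmetric for $\gamma>1$. For the negative squared-matrix model of Dean and Ritort, and for the symmetric random orthogonal model, the one-step solution is exact on an interval below the transition and fails at low temperature.

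## I. Introduction

Mean-field glasses freeze in two well-known ways. In the Sherrington–Kirkpatrick (SK) model the overlap grows continuously from zero. In models of structural glasses a finite overlap appears at once, through one step of replica symmetry breaking.

Dean and Ritort [1] found both behaviors, by the replica method, in a single two-spin Ising model. Its couplings are $K=\pm JJ^T$ with $J$ Gaussian. They attributed the difference to the eigenvalue density, which vanishes at the upper edge for $K>0$ and diverges there for $K<0$. They asked for the general relation between the spectrum and the order of the transition, and for the mechanism by which the order changes.

Cherrier, Dean and Lefèvre [2] extended the replica calculation to all orthogonally invariant couplings, including the random orthogonal model of Ref. [3]. They proposed that the transition is of SK type exactly when the corresponding spherical model has a transition. For a density vanishing like $(\lambda_+-\lambda)^\gamma$ this means $\gamma>0$. Nokura [4] had earlier used replicas to study $K=-JJ^T$ with rectangular $J$, and found a change of behavior with the aspect ratio.

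Rigorous results for general spectra were for a long time limited to high temperature [5]. The $K>0$ model and its critical line are treated in Ref. [6], and a recent preprint of OpenAI [7] gives a variational formula for the free energy at all temperatures. That formula is our starting point. The structure of Parisi measures has been studied mainly for Gaussian Hamiltonians [8,9], and is now known for the SK and pure $p$-spin models [10,11]. Those analyses use the convexity of the Parisi functional, which is not available for a general spectrum.

In this paper we determine exactly what the edge says about the order of the transition. The proof rests on an identity, Eq. (12), which splits the replicon stability condition into a spectral term and an Ising term. The Ising term is of order $q^2$ at small overlap $q$, at every temperature. When the susceptibility reaches its spherical critical value, the spectral term is at most of order $q^{1/\gamma-1}$ for $0<\gamma<1$. Comparing the two gives the threshold $\gamma=1/3$.

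## II. The model

### A. Couplings and spectral functions

The Hamiltonian is
$$H=-\frac12\sum_{ij}K_{ij}S_iS_j,\qquad S_i=\pm1,\qquad K=O^T\Lambda O,$$
with $O$ Haar distributed on the orthogonal group. The empirical law of the diagonal matrix $\Lambda$ converges to a compactly supported law $\mu$, which is not a point mass. The extreme eigenvalues converge to the edges $\lambda_\pm$ of its support. We put
$$P(\beta)=\lim_{N\to\infty}\frac1N\mathbb E\log\Big(2^{-N}\sum_Se^{-\beta H}\Big),$$
$$n(s)=\mu([\lambda_+-s,\lambda_+]),\qquad I_j(z)=\int\frac{\mu(d\lambda)}{(z-\lambda)^j},\qquad \beta_s=I_1(\lambda_+)\in(0,\infty].$$
The number $\beta_s$ is the critical inverse temperature of the spherical model.

For $0<\chi<\beta_s$ let $z(\chi)>\lambda_+$ solve $I_1(z)=\chi$, and let $\kappa(\chi)=1/I_2(z(\chi))$. For $\chi\ge\beta_s$ let $z(\chi)=\lambda_+$ and $\kappa(\chi)=0$. Define
$$R(\chi)=z(\chi)-\frac1\chi,\qquad G(\chi)=\int_0^\chi R,\qquad\text{so that}\quad R'(\chi)=\frac1{\chi^2}-\kappa(\chi).\tag{1}$$
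We use three elementary facts.

**(S1)** The function $\kappa$ is nonincreasing. The function $R$ is $C^1$ on $[0,\infty)$, except that $R'$ jumps upward at $\beta_s$ when $I_2(\lambda_+)<\infty$. On bounded sets $R'$ lies between two positive constants, because $I_1^2<I_2$ and $R'(0)$ is the variance of $\mu$.

**(S2)** The right derivative $\bar\lambda(\chi)=(\chi R(\chi))'$ is nondecreasing, and strictly increasing below $\beta_s$. Indeed it equals $\lambda_+$ for $\chi\ge\beta_s$. For $\chi<\beta_s$ it equals $z-I_1/I_2$, a weighted mean of the eigenvalues whose $z$-derivative is $2-2I_1I_3/I_2^2<0$.

**(S3)** We have $R(\infty)=\lambda_+$, and $\chi^2R'(\chi)\ge c>0$ for large $\chi$. This is clear if $\beta_s<\infty$. Otherwise choose $s>0$ with $n(s)<1$. Then $I_1\le\sqrt{n(s)I_2}+1/s$, so $\limsup_{z\downarrow\lambda_+} I_1^2/I_2<1$.

### B. The variational formula

Let $\nu$ be a compactly supported probability measure on $[0,\infty)$, with distribution function $\nu(t)$ and quantile function $k$. Let $\Phi(t,y)$ solve
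$$\partial_t\Phi=-\tfrac12\big(\partial_y^2\Phi+\nu(t)(\partial_y\Phi)^2\big),\qquad \Phi(t,y)=\log\cosh y-\tfrac t2\quad\text{for }t\ge\max\operatorname{supp}\nu .$$
Write $f(\nu)=f(k)=\Phi(0,0)$. For a probability measure $\zeta$ on $[0,1]$ with quantile function $p$, put
$$x(q)=\zeta([0,q]),\qquad D(q)=\int_q^1x,$$
$$\mathcal S(\zeta)=\sup_k\Big\{f(k)+\frac12\int_0^1pk\Big\},\qquad \mathcal E_\beta(\zeta)=\frac\beta2\int_0^1R(\beta D(q))\,dq .$$
The main theorem of Ref. [7] states that
$$P(\beta)=\inf_\zeta\mathcal F_\beta(\zeta),\qquad \mathcal F_\beta=\mathcal S+\mathcal E_\beta.\tag{2}$$
There the supremum is over step functions $k$, which is equivalent by continuity of $f$. Ref. [7] also proves (2) for $K=\pm JJ^T$, where $J$ is an $N\times\lfloor\alpha N\rfloor$ matrix of independent $N(0,1/N)$ entries. The models of Dean and Ritort have $\alpha=1$.

The functional $\mathcal S$ is lower semicontinuous and $\mathcal E_\beta$ is continuous, so the infimum is attained. We call any minimizer a *Parisi measure*, and call $\chi_\zeta=\beta D(0)$ its *susceptibility*. The paramagnet is $\zeta=\delta_0$, with the annealed value $\mathcal F_\beta(\delta_0)=G(\beta)/2$.

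As in Refs. [8–11], statements about replica symmetry breaking refer to Parisi measures. We do not prove convergence of the overlap law under the Gibbs measure.

### C. Results

We call the edge *heavy* if
$$\limsup_{s\downarrow0}\,n(s)/s^{4/3}=\infty .$$
This includes an atom at the edge and every power law with $\gamma<1/3$. We say that the edge *has exponent $\gamma$* if $n(s)\sim As^{1+\gamma}$ for some $A>0$. An exponent $\gamma>1$ implies $I_2(\lambda_+)<\infty$.

**Theorem 1 (all temperatures).** *Let $\beta>0$ and let $\zeta$ be a Parisi measure. Then $\chi_\zeta\le\beta_s$. Moreover:*

*(a) If the edge is heavy, then $\chi_\zeta<\beta_s$ and $0$ is an isolated atom of $\zeta$.*

*(b) If the edge has exponent $\gamma\in(1/3,1)$, then either $0$ is an isolated atom, or $\chi_\zeta=\beta_s$, the support contains an interval $[0,\eta]$ with $\eta>0$, and for some $C>0$*
$$\zeta([0,q])\sim C\,q^{(3\gamma-1)/(1-\gamma)}\qquad(q\downarrow0).\tag{3}$$

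*(c) If $I_2(\lambda_+)<\infty$, then either $0$ is an isolated atom, or $\chi_\zeta=\beta_s$ and $0\notin\operatorname{supp}\zeta$.*

We shall see that there is a $\beta_c\in(0,\infty)$ such that $P(\beta)=G(\beta)/2$ exactly when $\beta\le\beta_c$. The transition is *continuous* if the supports of the Parisi measures shrink to $\{0\}$ as $\beta\downarrow\beta_c$. It is *discontinuous* if there is a fixed $q_*>0$ such that, for all $\beta>\beta_c$ close to $\beta_c$, every Parisi measure charges $\{0\}$ and $[q_*,1]$ but not $(0,q_*)$.

**Theorem 2 (the edge criterion).** *If the edge is heavy, then $\beta_c<\beta_s$ and the transition is discontinuous. If it is not heavy, there are two spectral laws with upper edge $\lambda_+$, both equal to $\mu$ near $\lambda_+$, of which one has a continuous transition and the other a discontinuous one.*

Let $Z$ be a standard Gaussian variable, and let $r:[0,1)\to[0,\infty)$ be the inverse of
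$$U_0(t)=1-e^{-t/2}\,\mathbb E\operatorname{sech}(\sqrt tZ).$$
Up to a factor 2, the potential of Refs. [1,2] is
$$V_\beta(q)=\int_0^q\big[r(s)-\beta R(\beta)+\beta R(\beta(1-s))\big]\,ds.\tag{4}$$

**Theorem 3 (the phase below the transition).** *The following hold for all $\beta>\beta_c$ close enough to $\beta_c$.*

*(a) Suppose that $\beta_c<\beta_s$, that $V_{\beta_c}$ has exactly one zero $q_K$ in $(0,1)$, and that $V''_{\beta_c}(q_K)>0$. Then every Parisi measure is $m\delta_0+(1-m)\delta_q$ with $0<m<1$, and $(m,q)\to(1,q_K)$ as $\beta\downarrow\beta_c$. Moreover*
$$P(\beta)=\min_{\substack{0<m\le1\\0\le q<1}}\ \sup_{t\ge0}\Big\{\frac1m\log\mathbb E\cosh^m(\sqrt tZ)-\frac t2(1-q+mq)+\frac{G(\beta(1-q+mq))+(m-1)G(\beta(1-q))}{2m}\Big\}.\tag{5}$$

*(b) If the transition is continuous and the edge has exponent $\gamma\in(1/3,1)$, then every Parisi measure has support $[0,q_{EA}]$ for some $q_{EA}>0$, and satisfies (3).*

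*(c) If the transition is continuous and $I_2(\lambda_+)<\infty$, then the only Parisi measure is the point mass at $1-\beta_s/\beta$.*

By Theorem 2, cases (b) and (c) occur for every edge of the stated kind.

**Theorem 4 (the classical models).**

*(a) For $K=+JJ^T$ and any $\alpha>0$, the transition is continuous and Theorem 3(b) applies with $\gamma=1/2$.*

*(b) For $K=-JJ^T$ there is an $\alpha_*\in(1,4]$ with the following properties. For $0<\alpha<\alpha_*$, and in particular for $\alpha=1$, the hypotheses of Theorem 3(a) hold. For $\alpha>\alpha_*$ those of Theorem 3(b) hold. The jump $q_K$ stays bounded away from zero as $\alpha\uparrow\alpha_*$.*

*(c) The hypotheses of Theorem 3(a) hold for the symmetric random orthogonal model, $\mu=(\delta_1+\delta_{-1})/2$.*

*(d) For every $\mu$ and all large $\beta$, no Parisi measure has the form $m\delta_0+(1-m)\delta_q$ with $m>0$.*

## III. The potential of a Parisi measure

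### A. The one-site problem

Given $\nu$, let $B$ be a Brownian motion and define
$$dY_t=\nu(t)\,\partial_y\Phi(t,Y_t)\,dt+dB_t,\qquad Y_0=0,$$
$$\phi_j=\partial_y^j\Phi(t,Y_t),\qquad U=\mathbb E\phi_1^2,\qquad M=\mathbb E\phi_2^2 .$$
Write $d(\cdot,\cdot)$ for the $L^1$ distance between distribution functions. Besides (2), we use the following known facts.

**(P1)** The function $\Phi$ is even in $y$, with $|\partial_y\Phi|\le1$ and $0<\partial_y^2\Phi\le1$. Each $\partial_y^j\Phi$ with $j\ge1$ is bounded uniformly in $\nu$. Each $\partial_y^j\Phi$ with $j\ge0$ is uniformly Lipschitz in $\nu$ for the distance $d$. See Refs. [8,9] and [12, Lemma 3.1]. It follows that these derivatives are Lipschitz in $t$. By Gronwall's inequality, $U$ and $M$ are Lipschitz in $\nu$, uniformly for bounded $t$.

**(P2)** For measures on a fixed bounded interval,
$$f(\tilde\nu)-f(\nu)=\frac12\int U(t)\big(\tilde\nu(t)-\nu(t)\big)\,dt+O\big(d(\nu,\tilde\nu)^2\big).$$
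This follows from (P1) and Itô's formula for $(\tilde\Phi-\Phi)(t,Y_t)$.

**(P3)** The function $f$ is concave in the quantile function $k$. This theorem of Ho is quoted and reproved in Ref. [7].

By (P2) and (P3), $f(\tilde k)\le f(k)-\frac12\int U(k)(\tilde k-k)$. Hence the image $U_\#\nu$ of $\nu$ under $U$ satisfies
$$\mathcal S(U_\#\nu)=f(\nu)+\frac12\int tU(t)\,\nu(dt).\tag{6}$$

Itô's formula gives
$$d\phi_1=\phi_2\,dB,\qquad d\phi_2=-\nu(t)\phi_2^2\,dt+\phi_3\,dB,\qquad d\phi_3=-3\nu(t)\phi_2\phi_3\,dt+\phi_4\,dB.\tag{7}$$
Thus $\dot U=M>0$, where a dot denotes $d/dt$. Beyond the support of $\nu$ we have $\phi_2=1-\phi_1^2$, so $\dot U\ge(1-U)^2$ there. Therefore $U$ is an increasing bijection from $[0,\infty)$ to $[0,1)$.

Let $t(q)$ be its inverse, and regard all expectations as functions of $q$. For $\zeta=U_\#\nu$ we have $x(q)=\nu(t(q))$. By (7), $d\,\mathbb E\phi_2=-x\,dq$, and $\mathbb E\phi_2\to0$ as $q\to1$. Hence
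$$\mathbb E\phi_2=D(q),\qquad t'(q)=\frac1M,\qquad v(q):=\frac1{D^2}-\frac1M=\frac{\operatorname{Var}\phi_2}{D^2M}.\tag{8}$$
The function $v$ is the Ising term mentioned in the introduction.

**Lemma 1.** *Fix $t_*>0$. For $\nu$ supported in $[0,t_*]$ there is a number $\theta$, lying between two positive constants that depend only on $t_*$, such that*
$$v=(\tfrac12\theta+o(1))q^2,\qquad v'=(\theta+o(1))q,\qquad v''=\theta+o(1)\tag{9}$$
*as $q\to0$, uniformly in $\nu$. The second estimate holds almost everywhere. The second and third hold at every point outside $\operatorname{supp}\zeta$.*

*Proof.* Let $a_j=\partial_y^j\Phi(0,0)$ and $\theta=a_4^2/a_2^8$. Note that $a_3=0$. By (7), $a_2\ge\mathbb E\operatorname{sech}^2(|B_{t_*}|+t_*)>0$.

To bound $a_4$, start $Y$ at $y\in(0,1]$ and stop it on hitting $0$, where $\partial_y^3\Phi$ vanishes. The process $\phi_3\exp(3\int\nu\phi_2\,dt)$ is a martingale, so
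$$-\partial_y^3\Phi(0,y)\ge\mathbb E\big[2\operatorname{sech}^2Y_{t_*}\tanh Y_{t_*};\ Y>0\text{ on }[0,t_*]\big].$$
With probability at least $cy$, the path $y+B$ stays positive and ends in $[1,2]$. The drift of $Y$ lies in $[0,1]$ on the positive half-line. So on this event $Y$ stays positive and ends in $[1,2+t_*]$. Hence $a_4\le-c'<0$, with $c'$ depending only on $t_*$.

From (7),
$$\dot M=\mathbb E\phi_3^2-2x\,\mathbb E\phi_2^3,\qquad \frac{d}{dt}\mathbb E\phi_3^2=\mathbb E\phi_4^2-6x\,\mathbb E\phi_2\phi_3^2=a_4^2+o(1).$$
Therefore
$$v'=\frac{2x}{D^3}+\frac{\dot M}{M^3}=\frac{\mathbb E\phi_3^2}{M^3}+2x\Big(\frac1{D^3}-\frac{\mathbb E\phi_2^3}{M^3}\Big).$$
The first term on the right is $(\theta+o(1))q$, since $t(q)\sim q/a_2^2$. The bracket is $O(\operatorname{Var}\phi_2)=O(v)$, since $\phi_2$ is bounded and has mean $D$. As $v(0)=0$, Gronwall's inequality gives the first two estimates.

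Off the support $x$ is locally constant, and
$$\ddot M=\mathbb E\phi_4^2-12x\,\mathbb E\phi_2\phi_3^2+6x^2\,\mathbb E\phi_2^4.$$
Hence
$$v''=\frac{6x^2}{D^4}+\frac{\ddot M}{M^4}-\frac{3\dot M^2}{M^5}=\theta+\frac{(6+6-12)x^2}{a_2^4}+o(1).\qquad\square$$

### B. Optimality conditions

Let $\zeta$ be a Parisi measure and $q_0=\min\operatorname{supp}\zeta$. The function $D$ is constant on $[0,q_0]$ and strictly decreasing afterwards. So $R'(\beta D(q))$ exists for almost every $q$, unless
$$I_2(\lambda_+)<\infty,\qquad\chi_\zeta=\beta_s,\qquad q_0>0 .$$
In this exceptional case we call $\zeta$ *condensed*. Define
$$h(q)=\beta^2\int_0^qR'(\beta D(s))\,ds,\qquad\nu=h_\#\zeta,\qquad W(q)=\int_0^q\big(t(s)-h(s)\big)\,ds,\tag{10}$$
where $t(\cdot)$ is built from $\nu$. In the condensed case $R'(\beta_s)$ stands for a constant between the two one-sided derivatives, chosen in the proof below.

By (S1), $h$ is increasing and bi-Lipschitz. For bounded $\beta$ the measures $\nu$ lie in a fixed interval $[0,t_*]$, so Lemma 1 applies uniformly. The next statement is the analogue of the first-order conditions of Refs. [8,9].

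**Proposition 2.** *We have $\zeta=U_\#\nu$, and $W'=0$ on $\operatorname{supp}\zeta\subset[0,1)$. If $\zeta$ is not condensed, every point of its support minimizes $W$ over $[0,1)$. If $\zeta$ is condensed, then $W\le Cq_0$ on its support, with $C$ uniform for bounded $\beta$.*

*Proof.* Put $\hat h(q)=\int_0^qh$. If $\zeta$ is not condensed, dominated convergence and two integrations by parts give
$$\mathcal E_\beta(\tilde\zeta)-\mathcal E_\beta(\zeta)=-\frac12\int\hat h\,d(\tilde\zeta-\zeta)+o\big(d(\zeta,\tilde\zeta)\big).\tag{11}$$
If $\zeta$ is condensed, there is a further error of at most $Cq_0\,d(\zeta,\tilde\zeta)$.

*Varying the quantiles.* Replace $p$ by $p+\epsilon(\tilde p-p)$, where $\tilde p$ is another quantile function. The functional $\mathcal S$ is convex in $p$, so minimality gives
$$\mathcal S(\tilde p)-\mathcal S(p)-\frac12\int h(p)(\tilde p-p)\ge0 .$$

In the condensed case, for each $s<q_0$ and small $\epsilon$, $D(s)$ changes by $-\epsilon\int(\tilde p-p)$. The inequality then holds with $R'(\beta_s)$ equal to one of the one-sided derivatives, depending on $\tilde p$. Its left side is convex in $\tilde p$ on $\{\mathcal S<\infty\}$, and affine in the value given to $R'(\beta_s)$. That value ranges over a compact interval, so the minimax theorem provides one value that works for all $\tilde p$. We use it in (10).

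Take $k=h\circ p$ and $\tilde p=U\circ k$. By (6) the inequality becomes $f(k)+\frac12\int pk\ge\mathcal S(p)$. So $k$ attains the supremum defining $\mathcal S(p)$. Perturb $k$ to $k\pm\epsilon\varphi(k)$, with $\varphi$ smooth and compactly supported in $(0,\infty)$. By (P2),
$$\int\big(h^{-1}(t)-U(t)\big)\varphi(t)\,\nu(dt)=0 .$$
Both functions vanish at $0$, so $U=h^{-1}$ on $\operatorname{supp}\nu$. This proves the first assertion.

*Moving mass.* Fix $q\in\operatorname{supp}\zeta$, a neighborhood $I$ of $t(q)$, and $\tau\ge0$. Put
$$\nu_\epsilon=\nu+\epsilon\big(\delta_\tau-\nu(\cdot\mid I)\big),\qquad\zeta_\epsilon=(U_\epsilon)_\#\nu_\epsilon,$$
where $U_\epsilon=U+O(\epsilon)$ is built from $\nu_\epsilon$. By (6) and (11),
$$2[\mathcal F_\beta(\zeta_\epsilon)-\mathcal F_\beta(\zeta)]=2[f(\nu_\epsilon)-f(\nu)]+\int[tU_\epsilon-\hat h(U_\epsilon)]\,d\nu_\epsilon-\int[tU-\hat h(U)]\,d\nu+o(\epsilon).$$
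On $\operatorname{supp}\nu$ we have $t=h(U(t))$, so replacing $U_\epsilon$ by $U$ costs only $O(\epsilon^2)$. Also
$$tU(t)-\int_0^tU-\hat h(U(t))=W(U(t)).$$
By (P2) the right side is therefore
$$\epsilon\Big[W(U(\tau))-\int W(U(t))\,\nu(dt\mid I)\Big]+o(\epsilon).$$
It must be nonnegative. Shrinking $I$ gives $W(q)\le W(U(\tau))$. In the condensed case take $\tau=0$ and keep the extra error in (11). $\square$

Equations (1), (8) and (10) now give
$$\boxed{\,W''(q)=\frac1M-\beta^2R'(\beta D(q))=\beta^2\kappa(\beta D(q))-v(q)\,},\qquad W(0)=W'(0)=0.\tag{12}$$
This holds for almost every $q$, and at every $q$ where $R'$ is continuous at $\beta D(q)$. In the condensed case we use it only for $q>q_0$.

## IV. Small overlaps at any temperature

We prove Theorem 1.

Suppose that $\zeta$ is not condensed and $q_0>0$. On $[0,q_0)$ we have $x=0$. So $D$ is constant and $M$ is nondecreasing there, strictly near $0$ by Lemma 1. By (12), $W'$ is concave and not affine on $[0,q_0]$. It vanishes at both ends, so $W(q_0)>W(0)$, contrary to Proposition 2. Thus
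$$\zeta\text{ not condensed}\quad\Longrightarrow\quad0\in\operatorname{supp}\zeta,\quad W\ge0,\quad W=0\text{ on }\operatorname{supp}\zeta.\tag{13}$$

If $\chi_\zeta>\beta_s$, then $W''=-v<0$ just to the right of $0$, contradicting (13). So $\chi_\zeta\le\beta_s$. If $\chi_\zeta<\beta_s$, then $W''(0)>0$ and $0$ is an isolated atom.

To treat $\chi_\zeta=\beta_s<\infty$, define for $\epsilon>0$
$$\delta(\epsilon)=\beta_s-I_1(\lambda_++\epsilon)=\int\frac{\epsilon\,dn(s)}{s(s+\epsilon)},\qquad\text{so that}\quad\frac1{\kappa(\beta_s-\delta(\epsilon))}=\int\frac{dn(s)}{(s+\epsilon)^2}.\tag{14}$$

### A. Heavy edges

A heavy edge has $I_2(\lambda_+)=\infty$, so (13) applies. Restricting the integrals in (14) to $s\le\epsilon$ gives $\delta\ge n(\epsilon)/(2\epsilon)$ and $1/\kappa\ge n(\epsilon)/(4\epsilon^2)$. Hence
$$\liminf_{\delta\downarrow0}\frac{\kappa(\beta_s-\delta)}{\delta^2}\le\liminf_{\epsilon\downarrow0}\frac{16\,\epsilon^4}{n(\epsilon)^3}=0 .$$
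Suppose that $\chi_\zeta=\beta_s$. Then $\beta D(s)\ge\beta_s-\beta q$ for $s\le q$. By (12) and Lemma 1, for small $q$,
$$W(q)\le\tfrac12\beta^2q^2\,\kappa(\beta_s-\beta q)-cq^4 .$$
This is negative along a sequence $q\downarrow0$, contradicting (13). Part (a) follows.

### B. Exponents between 1/3 and 1

Again $I_2(\lambda_+)=\infty$, so (13) applies and $W$ is $C^2$. Let $\Psi$ be the inverse of the increasing function $\delta\mapsto\kappa(\beta_s-\delta)$. For $j\ge2$,
$$I_j(\lambda_++\epsilon)=j\int_0^\infty\frac{n(s)\,ds}{(s+\epsilon)^{j+1}}\sim C_j\,\epsilon^{1+\gamma-j}.$$
Thus $\delta\sim C\epsilon^\gamma$ and $\kappa\sim C'\epsilon^{1-\gamma}$. Both relations may be differentiated twice, because $\delta'=I_2$ and $I_j'=-jI_{j+1}$. With $b=\gamma/(1-\gamma)>1/2$ we obtain, as $u\downarrow0$,
$$\Psi(u)\sim C''u^b,\qquad\frac{u\Psi'(u)}{\Psi(u)}\to b,\qquad\frac{u^2\Psi''(u)}{\Psi(u)}\to b(b-1).$$
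Put $w(q)=\Psi(v(q)/\beta^2)$. Off the support, Lemma 1 gives
$$w''=\frac w{q^2}\big[4b(b-1)+2b+o(1)\big]=\frac w{q^2}\big[2b(2b-1)+o(1)\big].$$
So $w''>0$ on $(0,\eta]\setminus\operatorname{supp}\zeta$, for an $\eta>0$ that is uniform for $\beta$ in compact subsets of $(0,\infty)$.

By (12), $W''$ has the sign of $\beta_s-\beta D-w$. Suppose that the support has a gap $(q_1,q_2)$ whose endpoints are support points in $[0,\eta]$. On the gap $D$ is affine, so $\beta_s-\beta D-w$ is strictly concave. It is nonnegative at the endpoints, which are minima of $W$ with $W'=0$. Hence $W''>0$ on the gap, contradicting $W'(q_1)=W'(q_2)$. We conclude that
$$\operatorname{supp}\zeta\cap[0,\eta]=[0,\eta']\quad\text{for some }\eta'\ge0.\tag{15}$$

If $\eta'=0$, then $0$ is an isolated atom. Otherwise $W''=0$ on $[0,\eta']$. This gives $\chi_\zeta=\beta_s$ and
$$\beta\int_0^qx=w(q)\sim Cq^{2b}.$$
Since $x$ is monotone, the monotone density theorem gives $x(q)\sim C'q^{2b-1}$. This is (3), and part (b) follows.

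### C. Edges with $I_2(\lambda_+)<\infty$

For $q>q_0$ we have $\beta D(q)<\beta_s$. For small such $q$, Eq. (12) gives $W''(q)\ge\beta^2/I_2(\lambda_+)-Cq^2>0$. Since $W'$ vanishes on the support,
$$\operatorname{supp}\zeta\cap[0,\eta]\ \text{ has at most one point},\tag{16}$$
with $\eta>0$ uniform as before. Together with (13), this proves part (c). $\square$

## V. The order of the transition

### A. The end of the paramagnetic phase

For $\nu=\delta_0$, the law of $Y_t$ has density $e^{-t/2}\cosh y$ with respect to $N(0,t)$. Thus $U=U_0$ and $t(q)=r(q)$, and the function (10) built from $\zeta=\delta_0$ is $V_\beta$. In particular $V_\beta$ satisfies (12) with $D=1-q$. Define
$$\beta_c=\sup\{\beta:V_\beta\ge0\text{ on }[0,1)\},$$
which is the replica prescription of Refs. [1,2].

By (S2), $V_\beta(q)$ is nonincreasing in $\beta$, strictly so for $q>0$ and $\beta\le\beta_s$. By (12), $\beta_c\le\beta_s$. Since $1-U_0(t)\le e^{-t/2}$, the function $r$ is integrable, and
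$$V_\beta(1^-)=\int_0^1r-\int_0^\beta\chi R'(\chi)\,d\chi .$$
By (S3) this tends to $-\infty$, so $\beta_c<\infty$.

Without convexity, the condition $V_\beta\ge0$ does not by itself make $\delta_0$ a minimizer. The next lemma supplies the missing argument.

**Lemma 3.** *The measure $\delta_0$ is the only Parisi measure for $0<\beta\le\beta_c$, and is not a Parisi measure for $\beta>\beta_c$. As $\beta\downarrow\beta_c$, the Parisi measures tend to $\delta_0$, and their supports accumulate only at zeros of $V_{\beta_c}$ in $[0,1)$. Moreover:*

*(i) If $\beta_c<\beta_s$, the transition is discontinuous, and $W\to V_{\beta_c}$ in $C^2$ on compact subsets of $[0,1)$.*

*(ii) If $\beta_s<\infty$ and $V_{\beta_s}>0$ on $(0,1)$, then $\beta_c=\beta_s$ and the transition is continuous.*

*Proof.* Let $\beta_*$ be the supremum of the $\beta$ for which $\delta_0$ is a Parisi measure. Proposition 2 gives $\beta_*\le\beta_c$. For small $\beta$ every Parisi measure has $W''>0$, because $M\le1$, and so equals $\delta_0$. Thus $\beta_*>0$.

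The right derivative of $\mathcal E_\beta(\zeta)$ in $\beta$ is $\frac12\int_0^1\bar\lambda(\beta D)\,dq$, and $D\le1-q$. By (S2) this derivative is at most its value $R(\beta)/2$ at $\delta_0$. The inequality is strict if $\zeta\ne\delta_0$ and $\beta\le\beta_s$. In particular $\delta_0$ is a minimizer for all $\beta\le\beta_*$.

Suppose that some $\zeta\ne\delta_0$ is also a minimizer at such a $\beta$. Then (2) gives $P'(\beta+)<R(\beta)/2=P'(\beta-)$. This is impossible, since $P$ is a limit of convex functions. So $\delta_0$ is the only minimizer.

By compactness and lower semicontinuity, Parisi measures tend to $\delta_0$ as $\beta\downarrow\beta_*$. Then $\nu\to\delta_0$, and (P1) gives $W\to V_{\beta_*}$ locally uniformly on $[0,1)$. The supports lie in $[0,U(t_*)]$, hence in a fixed compact subset of $[0,1)$. On them $W\le Cq_0\to0$. So they accumulate only at zeros of $V_{\beta_*}$.

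If $\beta_*<\beta_s$, the convergence is in $C^2$ by (12), and $V''_{\beta_*}(0)>0$. With (13) this gives a fixed $q_*>0$ such that $\operatorname{supp}\zeta\cap[0,q_*]=\{0\}$ for $\beta$ near $\beta_*$.

Now suppose that $\beta_*<\beta_c$. Then $\beta_*<\beta_s$ and $V_{\beta_*}>0$ on $(0,1)$. The last two paragraphs force $\zeta=\delta_0$ slightly above $\beta_*$, a contradiction. So $\beta_*=\beta_c$, and the same two paragraphs give (i) and (ii). $\square$

### B. Proof of Theorem 2

At $\beta_c$ the Parisi measure $\delta_0$ has susceptibility $\beta_c$. If the edge is heavy, Theorem 1(a) gives $\beta_c<\beta_s$, and Lemma 3(i) applies.

Suppose now that the edge is not heavy, so that $n(s)\le As^{4/3}$ for all $s$. Shifts and dilations of the spectrum do not change the order of the transition. We take $\lambda_+=0$.

Consider laws on a fixed bounded interval that converge weakly, and suppose that they and their limit all have upper edge $0$. Then $I_1(z)$ converges for $z>0$, so $R$ converges pointwise. By monotonicity the convergence is locally uniform. We use this twice.

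*A discontinuous transition.* Take
$$\mu_\epsilon=\mu|_{[-\epsilon,0]}+\tfrac12(1-n(\epsilon))(\delta_{-2\epsilon}+\delta_{-1}).$$
As $\epsilon\to0$ this tends to $(\delta_0+\delta_{-1})/2$, and $\beta_s(\mu_\epsilon)\to\infty$. For the limit law $V_\beta(q)<0$ at some $\beta$ and $q$, and this persists for small $\epsilon$. So $\beta_c(\mu_\epsilon)$ stays bounded, and Lemma 3(i) applies.

*A continuous transition.* Dilate $\mu$ by a large factor $L$ and keep its restriction to $[-1/L,0]$. Complete this to a probability law $\mu_L$ by a multiple of the semicircle law on $[-4,0]$, restricted to $[-4,-1/L)$. Then $\mu_L$ tends to the semicircle law, and
$$n_L(s)\le C(L^{-4/3}s^{4/3}+s^{3/2}).$$
The integrands in (14) decrease in $s$, so
$$\delta(\epsilon)\le C(L^{-4/3}+\epsilon^{1/6})\,\epsilon^{1/3},\qquad\frac1\kappa\le C(L^{-4/3}+\epsilon^{1/6})\,\epsilon^{-2/3}.$$
The first bound shows that $\beta_s(\mu_L)$ tends to the semicircle value $1$. Together the two bounds give
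$$\kappa(\beta_s-\delta)\ge c\,\delta^2\,(L^{-4/3}+\epsilon^{1/6})^{-3},\qquad\delta=\delta(\epsilon).$$

By (12), $V''_{\beta_s}(q)\ge\beta_s^2\kappa(\beta_s-\beta_sq)-Cq^2$ for small $q$. Fix a small $\epsilon_0$. For large $L$ this lower bound is positive whenever $0<\beta_sq\le\delta(\epsilon_0)$. Since $\delta(\epsilon_0)$ has a positive limit, $V_{\beta_s}>0$ on an interval $(0,q_1]$ that does not depend on $L$.

The limit law has $R(\chi)=\chi-2$ on $[0,1]$. So $V_{\beta_s}$ converges uniformly on $[0,1)$ to $\int_0^q(r(s)-s)\,ds$. This limit is strictly increasing, because $r'=1/M>1$. Hence $V_{\beta_s}>0$ on all of $(0,1)$ for large $L$, and Lemma 3(ii) applies. Undoing the dilation gives a law equal to $\mu$ on $[-L^{-2},0]$. $\square$

### C. Proof of Theorem 3

(a) By Lemma 3, the support lies in small neighborhoods of $0$ and $q_K$, and meets both. On each neighborhood $W$ is strictly convex, so each contains exactly one support point. The first of these is $0$. Since $\zeta\to\delta_0$, its mass $m$ tends to $1$.

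It remains to evaluate $\mathcal F_\beta$ on any measure $m\delta_0+(1-m)\delta_q$ with $m>0$ and $q<1$. The bracket in (5) is the value obtained from the trial measure $\nu=m\delta_0+(1-m)\delta_t$ in $\mathcal S$. For this $\nu$,
$$U(t)=\frac{\mathbb E[\cosh^m(\sqrt tZ)\tanh^2(\sqrt tZ)]}{\mathbb E\cosh^m(\sqrt tZ)},$$
which equals $q$ for some $t$. By (6), that choice attains $\mathcal S$. So the supremum in (5) equals $\mathcal F_\beta$, and (5) follows from (2).

(b) Near $\beta_c$ the support lies in $[0,\eta]$ and is not $\{0\}$. Apply (15) and Theorem 1(b).

(c) By (16), $\zeta=\delta_q$ for some $q$, and $q>0$ because $\beta>\beta_c$. By (13), $\zeta$ is condensed. Hence $\beta(1-q)=\beta_s$. $\square$

## VI. The $K>0$ and $K<0$ models

We prove Theorem 4. In Subsections A to D, $M$ refers to $\nu=\delta_0$:
$$M(t)=e^{-t/2}\,\mathbb E\operatorname{sech}^3(\sqrt tZ),\qquad \dot U_0=M\le1-U_0 .$$

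### A. The $K>0$ model

Here $\beta_s=1/(1+\sqrt\alpha)$, $R(\chi)=\alpha/(1-\chi)$ for $\chi\le\beta_s$, and $\gamma=1/2$. The function $R'$ increases on $[0,\beta_s]$ to the value $\beta_s^{-2}$. Therefore $V''_{\beta_s}\ge1/M-1>0$ on $(0,1)$, and Lemma 3(ii) gives part (a). This use of the convexity of $R$ goes back to Ref. [2].

### B. A sign rule for the Ising spin

To apply Theorem 3(a) we must exclude multiple and degenerate minima of $V$. The following lemma does this without numerical work. Its proof uses the classical variation-diminishing property of the Laplace kernel.

**Lemma 4.** *Let $\psi=\frac{d}{dt}M^{-1/2}$. Then $\psi(0)=1$, and there is a $t_0\in[0,1]$ such that $\psi$ strictly decreases on $[0,t_0]$ and strictly increases on $[t_0,\infty)$.*

*Proof.* We have $M(0)=1$ and $\dot M(0)=-2$, so $\psi(0)=1$. The derivative $\dot\psi$ has the sign of $\Sigma=3\dot M^2-2M\ddot M$. From $2\operatorname{sech}^3=\operatorname{sech}-\operatorname{sech}''$ and the Fourier transform of $\operatorname{sech}$,
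$$M(t)=\frac14\int_{\mathbb R}(1+\omega^2)\operatorname{sech}\Big(\frac{\pi\omega}2\Big)e^{-t(1+\omega^2)/2}\,d\omega.\tag{17}$$
Write $\Sigma$ as a symmetrized double integral over $(\omega,\omega')=\rho(\cos\vartheta,\sin\vartheta)$, and set $u=|\cos2\vartheta|$. The result is
$$\Sigma(t)=\int_0^\infty g(\rho)\,Q_a(\xi)\,e^{-t(1+\rho^2/2)}\,d\rho,\qquad a=\frac{\pi\rho}{\sqrt8},\qquad\xi=\Big(1+\frac2{\rho^2}\Big)^2,$$
where $g>0$ and
$$Q_a(\xi)=\int_0^1(\xi-5u^2)(\xi-u^2)\,\frac{\Pi_a(u)\,du}{\sqrt{1-u^2}},\qquad\Pi_a(u)=\operatorname{sech}(a\sqrt{1+u})\operatorname{sech}(a\sqrt{1-u}).$$

For $a>0$ the function $s\mapsto\sqrt s\tanh(a\sqrt s)$ is strictly concave, so $\partial_a\log\Pi_a(u)$ strictly increases in $u$. Hence $\Pi_{a'}/\Pi_a$ is strictly increasing when $a'>a$. For $\xi\ge1$ the polynomial factor changes sign at most once on $(0,1)$, from positive to negative. Consequently
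$$\xi\ge1,\quad Q_a(\xi)\le0,\quad a'>a\quad\Longrightarrow\quad Q_{a'}(\xi)<0 .$$

Now $Q_0(1)=\frac\pi2(1-3+\frac{15}8)<0$, so $Q_a(1)<0$ for every $a$. Since $Q_a$ is a convex quadratic, $Q_a(\xi)\le0$ implies $Q_a<0$ on $[1,\xi)$. As $\rho$ grows, $a$ increases and $\xi$ decreases. So once $Q_a(\xi)$ is nonpositive, it is negative for all larger $\rho$. It is positive for small $\rho$.

If it never changes sign, then $\Sigma>0$. If it changes sign at $\rho_0$, then $e^{t(1+\rho_0^2/2)}\Sigma(t)$ is strictly increasing. In both cases $\Sigma$ changes sign at most once, from negative to positive.

It remains to show that $\Sigma(t)>0$ for $t\ge1$. Let $\omega$ have density proportional to the integrand of (17), written as $e^{-F(\omega)}$. The product formula for $\cosh$ gives
$$\omega F'(\omega)=t\omega^2+\sum_{j=3,5,\dots}\frac{2\omega^2}{j^2+\omega^2}.$$
Integration by parts gives $\operatorname{Cov}(\omega^2,\omega F')=2\,\mathbb E\omega^2$. The sum increases with $\omega^2$, so $t\operatorname{Var}\omega^2<2\,\mathbb E\omega^2$. For $t\ge1$ we obtain
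$$\frac{4\Sigma}{M^2}=(1+\mathbb E\omega^2)^2-2\operatorname{Var}\omega^2>(1-\mathbb E\omega^2)^2\ge0.\qquad\square$$

We apply the lemma as follows. Let $\beta=\beta_c<\beta_s$. At $q=U_0(t)$, the second derivative $V_\beta''(q)$ has the sign of
$$\Delta(t)=\beta^{-1}R'\big(\beta(1-U_0(t))\big)^{-1/2}-\sqrt{M(t)} .$$
Both $\Delta(0)$ and $\Delta(\infty)$ are positive. With $\ell=\big((R')^{-1/2}\big)'$ we have
$$\dot\Delta=M\big[\psi(t)-\ell\big(\beta(1-U_0(t))\big)\big].\tag{18}$$

**Lemma 5.** *Suppose that $\beta_c<\beta_s$, that the bracket in (18) has finitely many zeros, and that its successive signs form a subsequence of $(+,-,+)$. Then the hypotheses of Theorem 3(a) hold.*

*Proof.* By Lemma 3, $V=V_{\beta_c}\ge0$ has a zero $q_K\in(0,1)$, and $V'(q_K)=0$. The sign assumption shows that $\{V''\le0\}$ is a single interval $[q_1,q_2]\subset(0,1)$, with $V''<0$ in its interior.

If $q_K\le q_2$, then $V'>0$ on $(0,q_K)$, which contradicts $V(q_K)=0$. So every such zero lies in $(q_2,1)$, where $V''>0$. It is therefore unique and nondegenerate. $\square$

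### C. The $K<0$ model

Here $R(\chi)=-\alpha/(1+\chi)$ for $\chi<\beta_s$, so $\ell=\alpha^{-1/2}$ is constant. By Lemmas 4 and 5, Theorem 3(a) applies whenever $\beta_c<\beta_s$. This covers all $\alpha\le1$, for which $\beta_s=\infty$.

For $\alpha>1$ the edge has exponent $1/2$, $\beta_s=1/(\sqrt\alpha-1)$, and
$$V'_{\beta_s}(q)=r(q)-\frac q{1-q/\sqrt\alpha}.\tag{19}$$
For $q>0$ this is strictly increasing in $\alpha$. Its integral over $[0,1)$ tends to $-\infty$ as $\alpha\downarrow1$. Since $r'=1/M\ge1/(1-q)$, we have $r(q)\ge-\log(1-q)>q/(1-q/2)$. So (19) is positive at $\alpha=4$. Therefore
$$\alpha_*=\inf\{\alpha>1:V_{\beta_s}\ge0\}\in(1,4].$$
For $\alpha<\alpha_*$ we have $\beta_c<\beta_s$. For $\alpha>\alpha_*$, Lemma 3(ii) applies.

Finally, $r'=(1-q)^{-2}-v=1+2q+O(q^2)$, so (19) equals $(1-\alpha^{-1/2})q^2+O(q^3)$. Thus $V_{\beta_c}\ge V_{\beta_s}>0$ on a fixed interval $(0,q_1]$, for all $\alpha$ near $\alpha_*$. Hence $q_K>q_1$. This proves part (b).

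### D. The random orthogonal model

Here $\beta_s=\infty$. With $\sigma=\sqrt{1+4\chi^2}$,
$$R=\frac{\sigma-1}{2\chi},\qquad R'=\frac2{\sigma(\sigma+1)}\le\frac1{2\chi},\qquad\ell=\Big(2-\frac3{2\sigma^2}-\frac1{2\sigma^3}\Big)^{1/2}.$$
So $\ell$ is increasing, and $\ell>1$ for $\chi\ge1/2$. The bound on $R'$ gives $V''_\beta\ge(1-\beta/2)/(1-q)$, whence $\beta_c\ge2$.

Since $M\le1-U_0$, we have $1-U_0(t)\ge e^{-t}$. For $t\le t_0\le1$ it follows that $\beta_c(1-U_0)\ge2/e>1/2$, while $\psi\le1$. So the bracket in (18) is negative on $[0,t_0]$. Beyond $t_0$ it is strictly increasing. Lemma 5 gives part (c).

### E. Low temperature

Let $\mu$ be arbitrary. We first show that $\chi_\zeta$ is bounded uniformly in $\beta$.

Put $E_0=\lim_{\beta\to\infty}P(\beta)/\beta$. Bounding the largest Boltzmann weight by the sum of all weights gives
$$\beta_1E_0\le P(\beta_1)+\log2\le\tfrac12G(\beta_1)+\log2\qquad\text{for every }\beta_1>0 .$$
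By (S3), $\lambda_+\beta_1-G(\beta_1)\to\infty$. Hence $E_0<\lambda_+/2$.

The function $D$ is concave, so $\beta D(q)\ge\chi_\zeta(1-q)$. Convexity of $P$, Eq. (2) and (S2) give
$$E_0\ge P'(\beta-)\ge\partial_\beta^-\mathcal E_\beta(\zeta)\ge\frac12\int_0^1\bar\lambda(\chi_\zeta(1-q))\,dq=\frac12R(\chi_\zeta).$$
Since $R(\infty)=\lambda_+$, we obtain $\chi_\zeta\le C$.

Suppose that $\zeta=m\delta_0+(1-m)\delta_q$ is a Parisi measure, with $m>0$ and $\beta$ large. Then $\beta(1-q+mq)\le C$, so $q\ge1/2$ and $m\le2C/\beta$. By (S1), $\tau=h(q)$ lies between two positive multiples of $\beta^2$. In particular $m\sqrt\tau$ is bounded, and at the point $q$
$$M=\frac{\mathbb E\cosh^{m-4}(\sqrt\tau Z)}{\mathbb E\cosh^m(\sqrt\tau Z)}\ge\frac c\beta .$$
By (12), $W''(q)\le\beta/c-c'\beta^2<0$. This contradicts Proposition 2, and proves part (d). $\square$

## VII. Conclusions

The picture of Dean and Ritort is correct in one direction. An abundance of eigenvalues near the top of the spectrum forces a discontinuous transition, and keeps a gap above zero overlap at every temperature. The density need not diverge for this to happen: it is enough that it vanish with an exponent below $1/3$. In the range $0<\gamma<1/3$ the spherical model has a transition, but the Ising model freezes discontinuously at a strictly higher temperature, contrary to the criterion of Ref. [2].

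The converse fails, since no behavior at the edge can force a continuous transition. The family $K=-JJ^T$ shows how the order changes. On both sides of $\alpha_*$ the edge is a square root, and the continuous transition is pre-empted by a distant minimum of the potential. The jump in the overlap therefore does not shrink to zero as $\alpha\uparrow\alpha_*$.

We have not described the phase below a continuous transition at the borderline exponents $\gamma=1/3$ and $\gamma=1$, nor the phase that replaces the one-step solution at low temperature. The finite-dimensional model proposed in Ref. [1] is also not treated here.

## References

[1] D. S. Dean and F. Ritort, *The nearest and next nearest neighbor Sherrington–Kirkpatrick model*, arXiv:cond-mat/0112316.

[2] R. Cherrier, D. S. Dean and A. Lefèvre, *The role of the interaction matrix in mean-field spin glass models*, arXiv:cond-mat/0211695.

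[3] E. Marinari, G. Parisi and F. Ritort, J. Phys. A **27**, 7647 (1994).

[4] K. Nokura, *Spin glass states of the anti-Hopfield model*, J. Phys. A **31**, 7447 (1998).

[5] B. B. Bhattacharya and S. Sen, J. Stat. Phys. **162**, 63 (2016); Z. Fan and Y. Wu, arXiv:2105.02797; Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, arXiv:2607.10102.

[6] F. Camilli, P. Contucci and E. Mingione, *The solution of the Hopfield model with Gaussian patterns*, arXiv:2610.32618.

[7] OpenAI, *All-temperature pressure for orthogonally invariant Ising spin glasses*, preprint dated 25 September 2026, github.com/openai/math, result 234.

[8] A. Auffinger and W.-K. Chen, *On properties of Parisi measures*, Probab. Theory Relat. Fields **161**, 817 (2015); *The Parisi formula has a unique minimizer*, Commun. Math. Phys. **335**, 1429 (2015).

[9] A. Jagannath and I. Tobasco, *Some properties of the phase diagram for mixed p-spin glasses*, Probab. Theory Relat. Fields **167**, 615 (2017).

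[10] P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.

[11] Y. Zhou, *On the Gardner transition in the Ising pure p-spin glass II*, arXiv:2608.06523.

[12] H.-B. Chen, V. Issa and J.-C. Mourrat, *The convex structure of the Parisi formula for multi-species spin glasses*, arXiv:2508.06397.
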